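# The Sample Complexity of Sufficient Dimension Reduction via Inverse Conditional Moment Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every link, the exponent of the sample size needed to estimate the central subspace in polynomial time when the predictor distribution is unknown. Inverse conditional mean and variance independence are the first two levels of a hierarchy that assigns to each link an order $\kappa$. For every centered sub-Gaussian design satisfying a positivity condition, $O(p)$ observations suffice if $\kappa\le2$, and $O(p^{\kappa/2}\log^2p)$ suffice if $3\le\kappa<\infty$. Neither linearity nor constant variance is assumed. A matching lower bound holds against low-degree polynomial tests, on designs that satisfy both conditions. In this sense the two conditions do not affect the worst-case exponent, and inverse conditional mean and variance independence is the only obstruction to a linear sample size. The main tool is a normal approximation for pseudo-random projections of an arbitrary sub-Gaussian vector.

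## 1 Introduction

Sufficient dimension reduction (SDR) looks for a few linear combinations of a predictor $X\in\mathbb R^p$ that carry all of its information about a response $Y\in\mathbb R^q$. We write the model as
$$Y\mid X\sim Q(\cdot\mid Z),\qquad Z=\Gamma^TX,\tag{1}$$
where $\Gamma\in\mathbb R^{p\times d}$ has orthonormal columns. The unknown Markov kernel $Q$ is the *link*, and the unknown law of $X$ is the *design*. Throughout, $d$, $q$ and $Q$ are fixed, $d$ is known, and $p\ge2$ is large.

We assume that $Q$ is minimal: there is no nonzero subspace $W$ such that, for each $a\in W$, $Q(\cdot\mid z+a)=Q(\cdot\mid z)$ for almost all $z$. When $X$ has a positive density, $\Gamma$ then spans the central subspace $\mathcal S_{Y|X}$. An invertible affine change of $z$ gives another *version* of the same link. This amounts to allowing an intercept and a non-orthonormal $\Gamma$.

Inverse regression methods, beginning with SIR (Li, 1991) and SAVE (Cook and Weisberg, 1991), estimate $\mathcal S_{Y|X}$ from the moments of $X$ given $Y$. Liu, Zhang and Li (2026) organized such methods around inverse conditional mean independence (ICMI) and inverse conditional variance independence (ICVI),
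$$E(X\mid Y)=EX,\qquad E\{(X-EX)(X-EX)^T\mid Y\}=\operatorname{Var}(X).\tag{2}$$
Their matrices measure departures from (2), and the first-order ones can be estimated at the rate $\sqrt{p/n}$. Under the linearity and constant variance conditions, the resulting directions lie in $\mathcal S_{Y|X}$. They need not span it, and without these conditions they need not lie in it. This leaves a basic question. Which regressions can be solved efficiently with $n$ proportional to $p$ under a general design, and how many observations do the others require?

Sharp answers are known under rotational symmetry. For normal predictors, Damian, Lee and Bruna (2025) obtained the sample size $p^{\max(1,k^*/2)}$, where $k^*$ is the generative leap exponent, together with a low-degree lower bound. See Diakonikolas, Iakovidis, Kane and Ren (2025) for related results, and Latourelle-Vigeant and Misiakiewicz (2026) for spherical designs.

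Less is known for general designs. Hall and Li (1993) showed that linearity holds approximately for most directions, which need not include the true ones. The methods of Xia et al. (2002), Li and Dong (2009) and Ma and Zhu (2012) avoid linearity, but solve nonconvex problems and were analyzed for fixed $p$. Chandrasekaran et al. (2024) and Diakonikolas, Kane and Ma (2026) treat robust classification under sub-Gaussian and log-concave designs. Their sample sizes are $p^C$, with $C$ governed by the degree of an approximating polynomial.

In this paper, we answer the question by asking whether the *link* allows (2), and its higher-order analogues, to hold for some distribution of the index. The first order at which this is impossible is denoted by $\kappa(Q)$. We show that the worst-case exponent of the sample size is
$$\max\{1,\kappa(Q)/2\}.$$
The upper bound is unconditional and holds for every $\Gamma$. It covers, for example, any centered sub-Gaussian vector plus a small independent normal error. The lower bound is in the low-degree model.

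The main difficulty is that, beyond order two, the lower bound needs inverse moments that are *normal*, and not merely constant. To match it, an algorithm must exploit every non-normal moment of the index, although the design may have many irrelevant non-normal directions. We show that $O(\log p)$ bits of information about $\Gamma$ are enough for this, and these bits can be guessed in polynomial time.

Section 2 defines the order of a link. Section 3 constructs the estimator and gives its properties. Section 4 gives the lower bound, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 The order of a link

We write $G$ for a standard normal vector and use multi-index notation.

**Definition 1.** Let $Z$ be a sub-Gaussian vector with an almost everywhere positive density on $\mathbb R^d$, and let $Y\mid Z\sim Q(\cdot\mid Z)$. We call $Z$ a *$k$-mask* of $Q$ if, in some affine coordinates $(Z_1,Z_2)\in\mathbb R^{d-d_2}\times\mathbb R^{d_2}$ with $1\le d_2\le d$,
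$$E(Z_2^\alpha\mid Y,Z_1)=E(G^\alpha)\quad\text{a.s., for all }|\alpha|\le k.\tag{3}$$
The *order* $\kappa(Q)$ is the smallest $k\ge1$ for which there is no $k$-mask, and is infinite if there is no such $k$.

Since $Z_2$ can be standardized, a 1-mask is exactly an instance of ICMI for $Z_2$ with the multivariate response $(Y,Z_1)$. A 2-mask is an instance of ICMI and ICVI together. The order is the same for all versions of $Q$ and is at least their generative leap exponents.

**Proposition 1.**

(i) *Let $Y=g(Z)+\varepsilon$, where $\varepsilon$ is independent of $Z$ and its characteristic function is nonzero on a dense set. Suppose that $g$ is continuous and, for each direction, unbounded on some line with that direction. Then $\kappa\le2$.*

(ii) *Let $Y$ indicate whether $Z$ lies in an intersection of $l\ge2$ halfspaces that has nonempty interior and contains no line. Then $\kappa=O(\log l)$. If $d=l=2$, then $\kappa=3$.*

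(iii) *If $Y$ is the sign of the product of the $d$ coordinates of $Z$, then $\kappa=d$.*

Part (i) uses the extreme-response idea of Chen and Meka (2020), and covers Examples 1(i), 2, 4 and 5 of Liu, Zhang and Li (2026). The role of third moments for two halfspaces was found by Diakonikolas, Ma, Ren and Tzamos (2025), for designs in which $Z$ is independent of the remaining coordinates.

## 3 Estimation via pseudo-moments

### 3.1 Methodology

Fix $k\ge2$ and let $\phi(z)=(z^\alpha)_{1\le|\alpha|\le k}$. Applying $\arctan$ to each coordinate, we may assume $Y\in[-2,2]^q$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

We represent uncertainty about $\Gamma$ by a *pseudo-expectation*. This is a linear functional $\tilde E$ on polynomials of degree at most $4k$ in a $p\times d$ matrix variable $B$, such that
$$\tilde E1=1,\qquad \tilde Ef^2\ge0\ \text{ if }\deg f\le2k,\qquad \tilde E\|B\|_F^{4k}\le d^{2k}.$$
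These functionals form a compact convex set $\mathcal K$, described by a semidefinite program of size $p^{O(k)}$. It contains evaluation at $\Gamma$. Each $\tilde E$ provides
$$A=\tilde EB,\qquad S(x)=\tilde E\{(B-A)^Txx^T(B-A)\},\qquad m(x)=\tilde E\phi(B^Tx).$$
Thus $A^Tx$, $S(x)$ and $m(x)$ are the predicted mean, variance and moments of the index at $x$. Put $p'=pd+1$ and $u=u(B)=(1,\operatorname{vec}B)/\sqrt{d+1}\in\mathbb R^{p'}$.

**Definition 2.** We call $\tilde E$ *$\eta$-concentrated* if
$$\tilde E(u^TMu-\tilde Eu^TMu)^2\le\eta\quad\text{for all symmetric }M\text{ with }\|M\|\le1.$$
We call it *$\eta$-calibrated* if, for every 1-Lipschitz $\psi$ with $|\psi|\le1$,
$$\big\|E[\{\phi(Z)-m(X)\}\psi(Y,m(X))]\big\|\le\eta .$$

For $d=1$, a point mass and the uniform law on a high-dimensional sphere are both concentrated. The uniform law on the coordinate vectors is not.

Concentration will force the predicted moments to be normal. Calibration says that they are the true conditional moments, even given $Y$. Together, these properties produce a mask unless $A$ is close to $\Gamma$.

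The following randomized procedure searches for both properties. Fix a large integer $r$, and let $[x]$ round each coordinate of $x$ toward zero onto $r^{-1}\mathbb Z\cap[-r,r]$. Split the sample in half, and let $E_n$ average over the first half.

**One run.** Start with the $p'\times p'$ matrix $\Theta=0$, and perform at most $1+6400r^2\log p'$ rounds. In each round set $\rho=e^\Theta/\operatorname{tr}e^\Theta$, and do the following for $t=0,\dots,r^2-1$.

1. Slice the data by the value of the augmented response $([Y],[m_0(X)],\dots,[m_{t-1}(X)])$. For each slice $\Delta$, draw a guess $\mu_\Delta$ of $E_n\{\phi(Z)1_\Delta\}$ with independent uniform coordinates in $[-r,r]$.

2. Find a pair $(\tilde E,(M_i))$ with duality gap at most $1/r$ for
$$\min_{\tilde E\in\mathcal K}\ \max_{M_i=M_i^T,\ \sum_iM_i^2\preceq I}\ \sum_\Delta\|E_n\{m(X)1_\Delta\}-\mu_\Delta\|+\sum_i\tilde E\langle M_i,uu^T-\rho\rangle^2.\tag{4}$$
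The objective and the constraint are linear in $\sum_i\operatorname{vec}(M_i)\operatorname{vec}(M_i)^T\succeq0$, so this is a semidefinite program.

3. If the objective at this pair is at most $3/r$, accept it and set $\tilde E_t=\tilde E$ and $m_t=m$. Otherwise, form $\sum_ig_iM_i$ with independent standard normal $g_i$, clip its eigenvalues at $\pm20\sqrt r$, and divide by $20\sqrt r$ to obtain $O$. Replace $\Theta$ by $\Theta+O/(80r)$ and start a new round.

If a round has $r^2$ acceptances, divide them into $r$ consecutive blocks of length $r$. Output the average of $\tilde E_tB$ over each block, and stop.

We repeat the run a polynomial number of times. For each output $A$, take a $p\times d$ matrix $B$ with orthonormal columns whose span contains the columns of $A$. Slice the second half of the data by $[B^TX]$, with $n_\Delta$ observations in slice $\Delta$. The estimator $\hat\Gamma$ is the candidate that maximizes
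$$\sum_\Delta\frac1{n_\Delta}\sum_{i,j\in\Delta}\exp(-\|Y_i-Y_j\|^2).\tag{5}$$
The procedure depends on the link and the design only through $k$, $r$ and the number of runs.

### 3.2 Asymptotic properties

We impose two conditions, in which $L$ and $\omega$ do not depend on $p$.

**Condition 1.** $EX=0$, and $\|v^TX\|_{\psi_2}\le L$ for every unit vector $v$.

**Condition 2.** For a nondecreasing function $\omega$ with $\omega(0+)=0$,
$$\operatorname{pr}(X+h\in N)\le\omega\{\operatorname{pr}(X\in N)\}\quad\text{for all Borel sets }N\text{ and all }\|h\|\le1.$$

Condition 1 follows, after centering, from the conditions of Liu, Zhang and Li (2026). For a single design, Condition 2 says that the density is positive almost everywhere. In general it is a dimension-free form of this usual identifiability assumption.

For example, suppose that $X$ has density $f$ and $\log f(x)+\|x\|^2/(2\sigma^2)$ is convex. Then $f(x-h)^2\le e^{1/\sigma^2}f(x)f(x-2h)$, and the Cauchy–Schwarz inequality gives $\omega(t)=e^{1/(2\sigma^2)}\sqrt t$. This covers $X_0+\sigma G$ with $X_0$ arbitrary and independent of $G$. It also covers every normal mixture whose component covariances are at least $\sigma^2I$.

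Let $\gamma(\mu,s)$ be the mean of $\phi$ under $N(\mu,s)$.

**Theorem 1.** *Under Condition 1, every $\eta$-concentrated $\tilde E\in\mathcal K$ with $\eta\le1$ satisfies*
$$E\|m(X)-\gamma(A^TX,S(X))\|\le C\eta^{1/4},$$
*where $C$ depends only on $d$, $k$ and $L$.*

Diaconis and Freedman (1984) showed that projections on a uniformly random direction are nearly normal. Theorem 1 only requires quadratic forms in the direction to be concentrated. The direction need not even have a true distribution, so the theorem applies to solutions of (4).

Let $\operatorname{dist}(B,\Gamma)=\|P_B-P_\Gamma\|_F$, where $P_B$ projects onto the column space of $B$. Put $N_2=p$, and $N_k=p^{k/2}\log^2p$ for $k\ge3$.

**Theorem 2.** *Let $k\ge2$ and $\kappa(Q)\le k$. For all $L$, $\omega$ and $\delta,\tau\in(0,1)$, there are constants $r$ and $C$ with the following property. For every $p$, every design satisfying Conditions 1–2, every $\Gamma$ and every $n\ge CN_k$, the estimator based on $\lceil p^C\rceil$ runs satisfies*
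$$\operatorname{pr}\{\operatorname{dist}(\hat\Gamma,\Gamma)\le\delta\}\ge1-\tau .$$
*Its running time is polynomial in $n$ and $p$.*

No continuity of the link and no moment of the response is needed. The degree of the polynomial running time depends on $\delta$. For smooth links, a single fixed $\delta$ suffices to start a local refinement.

**Condition 3.** For a known bounded vector-valued function $f$, the regression $g(z)=\int f(y)Q(dy\mid z)$ is of class $C^s$ for an integer $s>1+d/2$. No directional derivative of $g$ vanishes identically.

**Theorem 3.** *Suppose that $k\ge2$, $\kappa(Q)\le k$, and Conditions 1–3 hold. For each $\tau\in(0,1)$ there are a constant $C$ and a polynomial-time estimator such that, whenever $n\ge CN_k$,*
$$\operatorname{pr}\Big[\operatorname{dist}(\hat\Gamma,\Gamma)\le C\big\{\sqrt{p/n}+n^{-s/(2s+d)}\big\}\Big]\ge1-\tau .$$
*All constants, including the tuning constants, depend only on $Q,k,f,s,L,\omega$ and $\tau$.*

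When $p\ge n^{d/(2s+d)}$, this is the rate $\sqrt{p/n}$ of Liu, Zhang and Li (2026). Here it holds for the whole central subspace and without the linearity condition.

## 4 Lower bound via masks

A mask can be hidden in normal noise so that it is hard to detect. We measure hardness by the low-degree method (Kunisky, Wein and Bandeira, 2019).

**Theorem 4.** *Suppose that $Q$ has a $k$-mask, $k\ge2$. Then there are a version of $Q$, fixed $L$ and $\omega$, and for all large $p$ a finite family of models $P_\vartheta$ of the form (1) that satisfy Conditions 1–2 and*
$$E(X\mid\Gamma^TX)=P_\Gamma X,\qquad\operatorname{Var}(X\mid\Gamma^TX)=I-P_\Gamma .$$
*There is also a null law $P_0$ for which the following hold. Here $E_0$ refers to $n$ observations from $P_0$, and $E_1$ to $n$ observations from $P_\vartheta$ with $\vartheta$ uniform.*

(i) *If $n(D/p)^{(k+1)/2}\to0$, then*
$$|E_1F-E_0F|\le o(1)\operatorname{Var}_0(F)^{1/2}$$
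*uniformly over polynomials $F$ of degree at most $D$ in the predictors, with coefficients that are arbitrary functions of the responses.*

(ii) *For some $\delta>0$, any estimator that has error at most $\delta$ with probability $1-\tau$ under every $P_\vartheta$ yields a test of $P_0$ against this family with both error probabilities at most $2\tau$. The test needs $O(1)$ more observations and polynomial extra time.*

The construction and the calculation follow Diakonikolas, Kane and Stewart (2017) and Damian, Lee and Bruna (2025). What is new is that Theorem 2 shows these instances to be the worst ones. Taking $k=\kappa-1$ in Theorem 4 gives the following conclusion.

**Corollary 1.** *Consider all versions of a link and all designs satisfying Conditions 1–2, with lower bounds understood as in Theorem 4.*

(i) *If $\kappa\le2$, then $O(p)$ observations suffice in polynomial time.*

(ii) *If $3\le\kappa<\infty$, then $O(p^{\kappa/2}\log^2p)$ observations suffice in polynomial time, and $p^{\kappa/2-\epsilon}$ do not, for any $\epsilon>0$.*

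(iii) *If $\kappa=\infty$, then no single power of $p$ suffices for all choices of the version, $L$ and $\omega$.*

*The same statements hold if the designs must also satisfy the linearity and constant variance conditions.*

Thus a linear sample size suffices exactly when ICMI and ICVI cannot hold together in the sense of Definition 1. The exponent can exceed its value for normal predictors. An intersection of two halfspaces has exponent 1 under a normal design (Damian, Lee and Bruna, 2025), whereas its worst-case exponent is exactly $3/2$.

## 5 Discussion

We have shown that a hierarchy beginning with ICMI and ICVI determines the worst-case sample exponent of SDR for every link. The result has three limitations.

First, the estimator is not practical. The constant $r$ comes from a compactness argument, and the running time has a large degree.

Second, Theorem 4 does not cover all algorithms. Low-degree bounds are standard evidence of hardness, but lattice methods evade them in some noiseless problems (Song, Zadik and Bruna, 2021).

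Third, sub-Gaussian tails cannot be weakened to sub-exponential tails in Theorem 1. Take $X=\operatorname{vec}(GG^T-I)$ and $B=\operatorname{vec}(vv^T)$, with $v$ uniform on a high-dimensional sphere. The law of $B$ is concentrated, yet $B^TX$ is a centered chi-square variable. The exact exponent for heavier-tailed predictors remains open.

## Appendix: Proofs

Unless stated otherwise, $C$ depends only on $d,q,k,L$, while $C(r)$ may also depend on $r$. For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. Pseudo-expectations respect this order and satisfy the Cauchy–Schwarz inequality. We use two known facts.

- Every form $P(t)$ of degree $2j$ satisfies $P\preceq C_P\sum_it_i^{2j}$ (Robinson, 1973).
- If $\xi$ satisfies Condition 1, then $E(v^T\xi)^{2j}\preceq(CL^2j)^j\|v\|^{2j}$ as polynomials in $v$ (Diakonikolas, Hopkins, Pensia and Tiegel, 2024, Theorem 1.6).

Let $\tilde E\in\mathcal K$, $A'\in\{0,A\}$ and $y_j(x)=\tilde E\|(B-A')^Tx\|^{2j}$. Since $\|z\|^{2j}(\|z\|^2-t)^2$ is a sum of squares for each $t$, the sequence $y_j$ is log-convex. So is $\tilde E\|B\|_F^{2j}$, which gives $\|A\|_F^2\le\tilde E\|B\|_F^2\le d$. With the two facts, we obtain
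$$y_j\le y_{2k}^{j/(2k)}\quad(1\le j\le2k),\qquad Ey_{2k}(\xi)\le C,\qquad E\|m(X)\|^2\le C.\tag{A.1}$$

### Proof of Proposition 1

(i) In a 2-mask, $E\{(\|Z_2\|^2-d_2)e^{i(a^TY+b^TZ_1)}\}=0$ for all $a,b$. Dividing by the characteristic function of $\varepsilon$ and using continuity gives $E\{\|Z_2\|^2\mid g(Z),Z_1\}=d_2$. Choose $z_1$ with $g(z_1,\cdot)$ unbounded. The event $\{\|Z_1-z_1\|<1,\ \|g(Z)\|>t\}$ has positive probability for every $t$. For large $t$ it forces $\|Z_2\|^2>d_2$, a contradiction.

(ii) For $j\ge2$, let $x_j$ be the smallest node of the $j$-point Gauss quadrature for $N(0,1)$, with weight $w_j$. By the Chebyshev–Markov–Stieltjes inequalities, a continuous law with standard normal moments up to order $2j-1$ gives $(-\infty,x_j)$ a mass strictly between $0$ and $w_j$.

In a $(2j-1)$-mask, condition on a typical value of $Z_1$ for which the section of the polyhedron has nonempty interior. Both responses then have positive probability. Write the section as $\{a_i^Tz_2\ge t_i\text{ for all }i\}$, with at most $l$ unit vectors $a_i$. The law given $Y=1$ forces $t_i<x_j$ for every $i$. A union bound under the law given $Y=0$ then gives $1<lw_j$. Hence $\kappa\le2j-1$ whenever $lw_j\le1$.

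We have $w_2=1/2$. Also $x_j^2\ge j-1$, so $w_j\le(2j-3)!!/(j-1)^{j-1}$, which decays geometrically. This proves both upper bounds.

It remains to find a 2-mask for a quadrant. The first and second moments of sub-Gaussian laws with positive density on the quadrant form a convex set, and likewise for its complement. If these two sets were disjoint, a nonconstant quadratic would be nonnegative on the quadrant and nonpositive outside. It would vanish on both axes, so it would be a nonzero multiple of the product of the coordinates. This fails on the opposite quadrant. So two such laws have equal moments, and their mixture is a 2-mask.

(iii) The standard normal law satisfies (3) with $k=d-1$, since a monomial of degree below $d$ omits a coordinate. In a $d$-mask, the conditional mean of the product given $(Y,Z_1)$ would depend only on $Z_1$, while having sign $Y$. Then $Y$ would be a function of $Z_1$, contradicting minimality. ∎

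### Proof of Theorem 1

**Lemma A.1.** *Under Condition 1, every polynomial $f$ satisfies*
$$|Ef(X)-f(0)|\le C\sup_\xi E\|\nabla^2f(\xi)\|_*,$$
*where $\xi$ ranges over vectors satisfying Condition 1 with a universal multiple of $L$.*

The tensorization in Step 1 is due to J. Liu, as presented by van Handel (2025). The coupling in Step 2 follows an idea of Hua, Song and Tudose (2026). We include both arguments.

*Proof.* Conditional expectations of $X$ on increasing finite partitions satisfy Condition 1 and converge to $X$ in every moment. So assume that $X$ takes finitely many values $x_i$, with probabilities $\pi_i>0$.

*Step 1: Comparison with a normal vector.* Take scalars $a_i$ with $\sum\pi_ia_i=0$ and vectors $b_i$, and put $F(x)=\max_i(a_i+b_i^Tx)$. Let $\mathcal T$ consist of the sequences $(i_1,\dots,i_N)$ whose frequencies are within $N^{-1/3}$ of $\pi$. A concatenation of independent copies of $X$ is $CL$-sub-Gaussian. Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) therefore gives, with $C_0$ universal,
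$$E\max_{\mathcal T}\sum_{j\le N}b_{i_j}^TX_j\le C_0L\,E\max_{\mathcal T}\sum_{j\le N}b_{i_j}^TG_j .$$
The sequence of labels of the $X_j$ lies in $\mathcal T$ with probability tending to one. The maximum on the right is at most $\sum_jF(G_j)+o(N)$. Divide by $N$, let $N\to\infty$, and rescale $X$ so that $C_0L=1/2$. This gives
$$\sum_i\pi_ib_i^Tx_i\le\tfrac12EF(G).\tag{A.2}$$

*Step 2: A coupling.* Consider
$$\Psi(a,b)=E\log\sum_i\pi_ie^{a_i+b_i^TG}-\sum_i\pi_i(a_i+b_i^Tx_i).$$
It is unchanged by a common shift of the $a_i$ or of the $b_i$. On the subspace $\sum\pi_ia_i=0$, $\sum\pi_ib_i=0$, (A.2) gives $\Psi\ge\frac12EF(G)+\log\min_i\pi_i$. On this subspace $F\ge0$, and $EF(G)$ is positively homogeneous and vanishes only at the origin. Hence $\Psi$ attains its minimum.

At a minimizer, the functions $q_i(x)=\pi_ie^{a_i+b_i^Tx}/\sum_j\pi_je^{a_j+b_j^Tx}$ satisfy
$$Eq_i(G)=\pi_i,\qquad E\{Gq_i(G)\}=\pi_ix_i .$$
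Given $G$, set $X=x_i$ with probability $q_i(G)$. Then $X$ has the correct law and $E(G\mid X)=X$.

Each $q_i$ is log-concave. By Caffarelli (2000), a law with a log-concave density relative to the standard normal law is a 1-Lipschitz image of it. So, given $X=x_i$, we may write $G=T(g)$ with $g$ standard normal and $T$ 1-Lipschitz.

*Step 3: Interpolation.* Put $\xi_t=X+t(G-X)$. Let $J$ be the Jacobian of $T$, and let $g_s=sg+\sqrt{1-s^2}g'$ with $g'$ an independent copy of $g$. Conditionally on $X=x_i$, the Gaussian covariance identity gives
$$\frac d{dt}Ef(\xi_t)=E\langle T(g)-x_i,\nabla f(\xi_t)\rangle=t\int_0^1E\langle J(g_s)J(g)^T,\nabla^2f(\xi_t)\rangle\,ds .$$
Since $\|J\|\le1$, we get $|Ef(G)-Ef(X)|\le\int_0^1E\|\nabla^2f(\xi_t)\|_*dt$. The same argument along $tG$ bounds $|Ef(G)-f(0)|$. Both $\xi_t$ and $tG$ are centered and $CL$-sub-Gaussian. ∎

We now prove the theorem. Let $w_a$ be the columns of $B-A$ and put $\Sigma_{ab}=\tilde Ew_aw_b^T$, so that $S_{ab}(x)=x^T\Sigma_{ab}x$.

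For $\|h\|\le1$ and $\|N\|\le1$, both $h^Tw_a$ and $w_a^TNw_b$ have the form $u^TMu$ with $M$ symmetric and $\|M\|\le C$. Concentration and the Cauchy–Schwarz inequality give, for any polynomial $P$ in $B$ of degree at most $2k$,
$$\|\tilde E(Pw_a)\|+\|\tilde E\{P(w_aw_b^T-\Sigma_{ab})\}\|_*\le C\sqrt\eta\,(\tilde EP^2)^{1/2}.\tag{A.3}$$
The block matrix $(\Sigma_{ab})$ is positive semidefinite, with norm at most $C\eta$ and trace at most $d$. Its Frobenius norm is therefore at most $C\sqrt\eta$. It follows that $e(x)=\sum_{a,b}\|\nabla S_{ab}(x)\|$ satisfies $Ee(\xi)^4\le C\eta^2$ for every $\xi$ in Lemma A.1.

Define Hermite polynomials by
$$\exp(t^Tz-t^Tst/2)=\sum_\alpha t^\alpha H_\alpha(z;s)/\alpha!.$$
Treating the entries of $s$ as separate variables, we have $\partial H_\alpha/\partial s_{ab}=-\frac12\partial_a\partial_bH_\alpha$. Fix $1\le|\alpha|\le k$ and set
$$F_\alpha(x)=\tilde EH_\alpha\{(B-A)^Tx;S(x)\}.$$
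Then $F_\alpha(0)=0$. Write $H^a,H^{ab},\dots$ for the $z$-derivatives of $H_\alpha$ at the same arguments. The chain rule gives
$$\nabla F_\alpha=\sum_a\tilde E(H^aw_a)-\tfrac12\sum_{a,b}\tilde E(H^{ab})\nabla S_{ab},$$
$$\begin{aligned}\nabla^2F_\alpha={}&\sum_{a,b}\tilde E\{H^{ab}(w_aw_b^T-\Sigma_{ab})\}+\tfrac14\sum_{a,b,c,c'}\tilde E(H^{abcc'})\nabla S_{ab}\nabla S_{cc'}^T\\&-\tfrac12\sum_{a,b,c}\big\{\tilde E(H^{abc}w_c)\nabla S_{ab}^T+\nabla S_{ab}\tilde E(H^{abc}w_c)^T\big\}.\end{aligned}$$
The Hessian of $S$ supplies exactly the centering $\Sigma_{ab}$ that (A.3) requires.

Let $\Xi=(1+y_{2k})^{1/4}$, with $A'=A$. Since $\|S\|\le y_1$, (A.1) gives $\tilde EH_\beta^2\le C\Xi^2$ for $|\beta|\le k$. Derivatives of $H_\alpha$ are multiples of such $H_\beta$. By (A.3),
$$|F_\alpha|\le C\Xi,\qquad\|\nabla F_\alpha\|\le C\Xi(\sqrt\eta+e),\qquad\|\nabla^2F_\alpha\|_*\le C\Xi(\sqrt\eta+e^2).$$
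Therefore $\|\nabla^2(F_\alpha^2)\|_*\le C\Xi^2(\sqrt\eta+e^2)$. Since $E\Xi(\xi)^4\le C$, Lemma A.1 yields $EF_\alpha(X)^2\le C\sqrt\eta$.

Finally, the generating function gives $(\mu+z)^\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta H_\beta(z;s)\gamma_{\alpha-\beta}(\mu,s)$, with $\gamma_0=1$. Hence
$$m_\alpha(x)-\gamma_\alpha(A^Tx,S(x))=\sum_{0\ne\beta\le\alpha}\binom\alpha\beta F_\beta(x)\,\gamma_{\alpha-\beta}(A^Tx,S(x)).$$
The last factors are bounded in $L^2$ by (A.1). The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Theorem 2

Lemmas A.2 and A.3 show that a run finds a concentrated and calibrated pseudo-expectation with inverse polynomial probability. Lemmas A.4 and A.5 show that its mean is close to $\Gamma$. We then analyze the selection rule.

We write $n$ for the size of each half of the sample. Put $\bar p=p+\log n$. Let $\epsilon_n^2=p/n$ if $k=2$, and $\epsilon_n^2=\bar p^{k/2}(\log n)^2/n$ otherwise. The bound $n\ge CN_k$ makes $\epsilon_n$ as small as we wish when $C$ is large.

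**Lemma A.2.** *If $\epsilon_n\le1$ and the $\sigma_i$ are independent random signs, then*
$$E\sup_{\tilde E\in\mathcal K}\Big|\frac1n\sum_i\sigma_im_\alpha(X_i)\Big|\le C\epsilon_n\qquad(1\le|\alpha|\le k).$$

*Proof.* By polarization it suffices to treat $\tilde E(v^TX_i)^j$, where $j\le k$ and $v$ is a signed sum of at most $k$ columns of $B$. For $j=1,2$, use the standard bound $C\sqrt{np}$ on $E\|\sum\sigma_iX_i\|$ and $E\|\sum\sigma_iX_iX_i^T\|$.

Otherwise write $j=2l$ or $j=2l+1$. Set
$$\Omega=I+E\{X^{\otimes l}(X^{\otimes l})^T\},\qquad\zeta_i=\Omega^{-1/2}X_i^{\otimes l},\qquad y=\Omega^{1/2}v^{\otimes l}.$$
Then $(v^TX_i)^l=\zeta_i^Ty$ and $E\zeta_i\zeta_i^T\preceq I$. Also $\|y\|^2\preceq C\|v\|^{2l}$, so $\tilde E\|y\|^4\le C$.

Outside an event of probability $n^{-K}$, with $K$ any fixed constant,
$$\max_i\|X_i\|^2\le C\bar p,\qquad a:=\max_i\|\zeta_i\|^2\le C\bar p^l,\qquad c:=\max_{i\ne i'}|X_i^TX_{i'}|\le C\sqrt{\bar p\log n}.$$
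The exceptional event contributes negligibly, by the Cauchy–Schwarz inequality.

We use two bounds for symmetric matrices of dimension polynomial in $n$ (Tropp, 2016). The matrix Khintchine inequality is $E\|\sum\sigma_iT_i\|\le C\sqrt{\log n}\,\|\sum T_i^2\|^{1/2}$. For independent $T_i\succeq0$, we have $E\|\sum T_i\|\le C(\|\sum ET_i\|+\log n\,E\max\|T_i\|)$. The second bound shows that $b_l=\|\sum\zeta_i\zeta_i^T\|$ has mean at most $C(n+\bar p^l\log n)$.

For $j=2l$, the unnormalized supremum is at most $C\|\sum\sigma_i\zeta_i\zeta_i^T\|$. Its mean over the signs is at most $C\sqrt{ab_l\log n}$, which suffices.

For $j=2l+1$, we use the Cauchy–Schwarz device of Hopkins, Shi and Steurer (2015):
$$\Big\{\sum_i\sigma_i\tilde E(v^TX_i)^j\Big\}^2\le C\sum_{i,i'}\sigma_i\sigma_{i'}X_i^TX_{i'}\,\tilde E\{(\zeta_i^Ty)^2(\zeta_{i'}^Ty)^2\}.$$
The diagonal terms total at most $C\bar p\sum_i\tilde E(v^TX_i)^{4l}\le C\bar p\,b_{2l}$. The other terms total at most
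$$C\Big\|\sum_{i\ne i'}\sigma_i\sigma_{i'}(X_i^TX_{i'})\,\zeta_i\zeta_i^T\otimes\zeta_{i'}\zeta_{i'}^T\Big\|.$$
By decoupling, we may replace this matrix in expectation by $\sum_i\sigma_i\zeta_i\zeta_i^T\otimes T_i$, where $T_i=\sum_{i'\ne i}\sigma'_{i'}(X_i^TX_{i'})\zeta_{i'}\zeta_{i'}^T$ and the $\sigma'$ are new signs.

Khintchine's inequality in $\sigma$ gives the bound $C\sqrt{ab_l\log n}\max_i\|T_i\|$. Applied in $\sigma'$ to the block diagonal matrix with blocks $T_i$, it gives $E_{\sigma'}\max_i\|T_i\|\le Cc\sqrt{ab_l\log n}$. The expected square of the supremum is therefore at most
$$C\{\bar pn+\bar p^{2l+1}\log n+n\bar p^{l+1/2}(\log n)^{3/2}\}\le Cn^2\epsilon_n^2.\qquad∎$$

**Lemma A.3.** *For all large $r$, there is an event of probability at least $1-C(r)\epsilon_n$, determined by the data, on which the following holds. With probability at least $p^{-C(r)}$, a run outputs the mean $A$ of some $\tilde E\in\mathcal K$ that is $4/r$-concentrated and $Cr^{-1/2}$-calibrated.*

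*Proof. Step 1: The event.* Write $m_*=\phi(Z)$, and let $x^\circ$ denote $x$ with its coordinates clipped to $[-r,r]$. We require, for all $\tilde E\in\mathcal K$ and all $\psi$ as in Definition 2,
$$E_n\|m-m^\circ\|\le C/r,\qquad E_n\|m^\circ\|^2\le C,\qquad\|(E_n-E)(m_*^\circ-m^\circ)\psi(Y,m^\circ)\|\le1/r.\tag{A.4}$$
The first two bounds hold for the population means, by (A.1). The arguments of $\psi$ lie in a compact set, so it suffices to consider a net of $C(r)$ functions $\psi$.

Each integrand is a $C(r)$-Lipschitz function of $m(X_i)$, bounded by $C(r)$ at $m=0$. By the vector contraction inequality (Maurer, 2016), its Rademacher complexity is at most $C(r)$ times the sum of those of the coordinates $m_\alpha$, up to a term $C(r)/\sqrt n$. Symmetrization, Lemma A.2 and Markov's inequality give (A.4) with the stated probability. We now fix such data.

*Step 2: A round is completed.* Call a guess *accurate* if $\sum_\Delta\|E_n(m_*1_\Delta)-\mu_\Delta\|\le1/r$. There are at most $C(r)$ slices, and $E_n\|m_*\|\le C\le r$. So each guess is accurate with conditional probability at least $1/C(r)$.

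Suppose that an accurate guess leads to a rejection. Let $u_*=u(\Gamma)$, a unit vector, and put $\Lambda=u_*u_*^T-\rho$. With the computed $(M_i)$, the objective (4) exceeds $2/r$ on all of $\mathcal K$. Evaluating it at $\Gamma$ gives $\sum_i\langle M_i,\Lambda\rangle^2\ge1/r$. Hence $M=\sum g_iM_i$ satisfies $\langle M,\Lambda\rangle\ge r^{-1/2}$ with probability at least $0.15$.

Clipping at $K=20\sqrt r$ changes this inner product by at most $\langle M^2,u_*u_*^T+\rho\rangle/(4K)$. This quantity has mean at most $1/(2K)$, so it exceeds $r^{-1/2}/2$ with probability at most $0.05$. Thus $\langle O,\Lambda\rangle\ge1/(40r)$ with probability at least $0.1$. Call such an update *successful*.

We use the matrix multiplicative weights potential (Arora and Kale, 2007; Aaronson et al., 2018),
$$\Phi(\Theta)=\log\operatorname{tr}e^\Theta-u_*^T\Theta u_*\ge0,\qquad\Phi(0)=\log p'.$$
For a successful update and $\lambda=1/(80r)$, the Golden–Thompson inequality gives
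$$\Phi(\Theta+\lambda O)-\Phi(\Theta)\le-\lambda\langle O,\Lambda\rangle+\lambda^2\le-\lambda^2.$$
A run makes at most $C(r)\log p$ guesses and updates. With probability at least $p^{-C(r)}$, all guesses are accurate and all updates are successful. There are then at most $6400r^2\log p'$ updates, so some round is completed.

*Step 3: Concentration.* All the $\tilde E_t$ in that round satisfy $\tilde E_t\langle M,uu^T-\rho\rangle^2\le4/r$ for $\|M\|\le1$, with the same $\rho$. So does any average of them, which is therefore $4/r$-concentrated.

*Step 4: Calibration.* This is an energy increment argument, as in weak regularity (Frieze and Kannan, 1999). Norms and conditional expectations refer to the empirical measure. Let $\mathcal F_t$ be generated by $[Y],[m_0],\dots,[m_{t-1}]$. Acceptance, accuracy and (A.4) give
$$\|E_n([m_t]-[m_*]\mid\mathcal F_t)\|_{L^1}\le C/r.$$

The martingale $e_t=E_n([m_*]\mid\mathcal F_t)$ is bounded in $L^2$. So one of the $r$ blocks, say $s\le t<s+r$, has $\|e_{s+r}-e_s\|_{L^2}^2\le C/r$. The differences $[m_t]-E_n([m_t]\mid\mathcal F_t)$ are orthogonal and bounded in $L^2$. Therefore the block average $\bar R=r^{-1}\sum_t[m_t]$ satisfies $\|\bar R-e_{s+r}\|_{L^1}\le Cr^{-1/2}$. As $\bar R$ is $\mathcal F_{s+r}$-measurable,
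$$\|E_n\{([m_*]-\bar R)\psi([Y],\bar R)\}\|\le Cr^{-1/2}.$$

Let $m=r^{-1}\sum_tm_t$, the moment function of the averaged pseudo-expectation. By (A.4), $\|\bar R-m^\circ\|_{L^1}\le C/r$. Hence $\psi([Y],\bar R)-\psi(Y,m^\circ)$ has $L^2$ norm at most $Cr^{-1/2}$. The last display therefore also holds with the integrand $(m_*^\circ-m^\circ)\psi(Y,m^\circ)$. Pass to the population mean by (A.4), and remove the clipping by (A.1). ∎

**Lemma A.4.** *Consider designs satisfying Conditions 1–2 with common $L$ and $\omega$.*

(i) *Along a sequence of designs, let $\zeta_j$ be measurable maps and $h_j$ bounded vectors. If $\zeta_j(X)\to0$ in probability, so does $\zeta_j(X+h_j)$. If $\zeta_j(X)$ and $\zeta_j(X+h_j)$ converge in law to $\nu$ and $\nu'$ in a Euclidean space, then $\nu'\ll\nu$.*

(ii) *Let $g$ be bounded and measurable, with values in a separable Hilbert space, and let $\epsilon>0$. There is a continuous $g'$ with the same bound such that $\operatorname{pr}\{g(Z+a)\ne g'(Z+a)\}\le\epsilon$. This holds for all $a$, all indices $Z=\Gamma^TX$, and all their weak limits.*

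(iii) *If the law of $(V+a,S)$ is equivalent to that of $(V,S)$ for every $a$, then $V$ has an almost everywhere positive density given $S$. In particular, weak limits of indices have positive densities.*

*Proof.* (i) Iteration extends Condition 2 to bounded shifts, with another modulus $\omega'$. This gives the first claim. For the second, let $N$ be compact with $\nu(N)=0$, and let $N^\epsilon$ be its open $\epsilon$-neighborhood. The portmanteau theorem gives $\nu'(N)\le\omega'\{\nu(N^{2\epsilon})+\epsilon\}$, which tends to zero with $\epsilon$.

(ii) By Fubini's theorem, $\operatorname{pr}(Z-a\in N)\le C\operatorname{Leb}(N)$ for some $\|a\|\le1$. Shifting $X$ by $\Gamma a$ gives $\operatorname{pr}(Z\in N)\le\omega\{C\operatorname{Leb}(N)\}$. For open $N$ this bound passes to weak limits. Now apply Lusin's theorem.

(iii) Averaging over a normal $a$ shows that the law of $(V,S)$ is equivalent to the product of Lebesgue measure and the law of $S$. The last claim follows from (i). ∎

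**Lemma A.5.** *Suppose that $Q$ has no $k$-mask. For each $\delta>0$ there is $\eta>0$, depending only on $Q,k,L,\omega,\delta$, such that every $\eta$-concentrated and $\eta$-calibrated $\tilde E\in\mathcal K$ satisfies $\|A-\Gamma\|_F\le\delta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$. Put $\mu=A^TX$. Along a subsequence, the Gram matrix of $(\Gamma,A)$ converges to a matrix $\mathbb G$ with range $\mathcal L\subseteq\mathbb R^{2d}$, and $(Z,\mu,S(X),Y)$ converges in law. Denote the limit by $(Z,\mu,S,Y)$. It has three properties.

(a) *$Y\mid(Z,\mu,S)\sim Q(\cdot\mid Z)$.* For bounded continuous $f$ and $\chi$, we have $E\{f(Y)\chi(Z,\mu,S)\}=E\{(Qf)(Z)\chi(Z,\mu,S)\}$ along the sequence. Lemma A.4(ii) lets us pass to the limit.

(b) *Given $S$, the vector $(Z,\mu)$ has a positive density on $\mathcal L$.* It lies in $\mathcal L$ because $E\{c^T(Z,\mu)\}^2\le Cc^T\mathbb Gc$. Shifting $X$ by $h=(\Gamma,A)c$ moves it by $\mathbb Gc$ in the limit. Meanwhile $S(X+h)-S(X)\to0$ in probability, since $\|\Sigma_{ab}\|\le C\eta$. Apply Lemma A.4(i) and (iii).

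(c) *$U=Z-\mu$ satisfies $E\{\phi(U)\mid Y,\mu,S\}=\gamma(0,S)$.* By Theorem 1, $m(X)$ converges jointly with the other variables to $\gamma(\mu,S)$, which determines $(\mu,S)$ as $k\ge2$. Calibration and the uniform integrability from (A.1) give $E\{\phi(Z)\mid Y,\mu,S\}=\gamma(\mu,S)$. Now center at $\mu$.

Let $W=\{z:(z,0)\in\mathcal L\}$, and let $W_1$ be the projection of $\mathcal L$ onto its second component. By (c), $(\mu,\mu)=E\{(Z,\mu)\mid\mu,S\}\in\mathcal L$ almost surely. With (b), this shows that
$$\mathcal L=\{(w_1+w,w_1):w_1\in W_1,\ w\in W\}.$$
We have $W_1+W=\mathbb R^d$ because $\Gamma^T\Gamma=I$. We have $W\ne\{0\}$ because $\|A-\Gamma\|_F>\delta$.

Choose $W'$ with $W_1=W'\oplus(W_1\cap W)$, so that $\mathbb R^d=W'\oplus W$. Write $\mu=Z_1+\mu'$ with $Z_1\in W'$ and $\mu'\in W_1\cap W$. Then $Z=Z_1+Z_2$, where $Z_2=\mu'+U\in W$.

Condition on a typical value of $(\mu',S)$. By (a), the link is still $Q$. By (b), $Z$ has a positive density. It is sub-Gaussian, since $Ee^{c\|Z\|^2}<\infty$ for some $c>0$. By (c), the moments of $Z_2$ up to order $k$ given $(Y,Z_1)$ are those of $N(\mu',S)$. Here $S$ is nonsingular on $W$, because $Z_2$ has a density on $W$. Standardizing $Z_2$ gives a $k$-mask, a contradiction. ∎

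We now complete the proof of Theorem 2. Let $\varphi$ be the feature map of the Gaussian kernel in (5), and put $g(z)=\int\varphi(y)Q(dy\mid z)$. The value $g(z)$ determines $Q(\cdot\mid z)$. For orthonormal $B$, define
$$\mathcal R(B)=E\|g(Z)-E\{g(Z)\mid[B^TX]\}\|^2.$$

First, there is $c_0>0$, not depending on $r$, $p$ or the design, such that $\mathcal R(B)\ge c_0$ whenever $\operatorname{dist}(B,\Gamma)>\delta$. Otherwise, along some sequence, $g(Z)-g_j(B^TX)\to0$ in probability for some functions $g_j$, and $\Gamma^T(I-P_B)\Gamma\to\Lambda\ne0$. The shift $h=(I-P_B)\Gamma c$ leaves $B^TX$ unchanged. By Lemma A.4(i), $g(Z+\Gamma^Th)-g(Z)\to0$ in probability. By parts (ii) and (iii), $g(z+\Lambda c)=g(z)$ almost everywhere, for every $c$. This contradicts minimality.

Second, there is $\delta'>0$ such that $\mathcal R(B)\le c_0/2$ whenever $\operatorname{dist}(B,\Gamma)\le\delta'$ and $r$ is large. Indeed, $E\|Z-\Gamma^TB[B^TX]\|\le C(\delta'+1/r)$, and Lemma A.4(ii) lets us replace $g$ by a continuous function.

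Take $\eta$ from Lemma A.5 for the accuracy $\delta'/2$. Fix $r$ so large that the preceding bound holds and both errors in Lemma A.3 are at most $\eta$. When $C$ is large, with probability at least $1-\tau/2$ some output has $\|A-\Gamma\|_F\le\delta'/2$. The corresponding candidate has $\operatorname{dist}(B,\Gamma)\le\delta'$.

The score (5), divided by $n$, is the plug-in estimate of
$$\sum_\Delta\frac{\|E\{\varphi(Y)1_\Delta\}\|^2}{\operatorname{pr}(\Delta)}=E\|g(Z)\|^2-\mathcal R(B).$$
The map $(x,t)\mapsto\|x\|^2/t$ is Lipschitz on $\{\|x\|\le t\}$. By Hoeffding's inequality in Hilbert space and a union bound, with probability $1-\tau/2$ all scores have error at most $C(r)\{\log(rp^C/\tau)/n\}^{1/2}$. Since $n\ge Cp$, this is below $c_0/4$ for all $p\ge p_0$, where $p_0$ does not depend on $C$.

For $p<p_0$, the slices for all $B$ form a class of bounded VC dimension. The same accuracy then holds uniformly in $B$ once $n$ exceeds a constant. In both cases the maximizer has $\mathcal R(\hat\Gamma)<c_0$, so $\operatorname{dist}(\hat\Gamma,\Gamma)\le\delta$. ∎

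### Proof of Theorem 3

Constants may now depend on all the quantities listed in the theorem. Choose a centered ball $\Omega\subset\mathbb R^d$ on which no directional derivative of $g$ vanishes identically. Let $\mathcal G$ be a product of balls in the Sobolev space $H^s(\Omega)$ that contains $g(R\,\cdot)$ for all $d\times d$ matrices with $\|R\|\le1$. It is convex, and compact in $C^1(\bar\Omega)$.

Use half of the data and Theorem 2 to find an orthonormal $B_0$ with $\operatorname{dist}(B_0,\Gamma)\le\delta_0$, where $\delta_0$ is a small constant. Set $\Gamma_*=\Gamma(B_0^T\Gamma)^{-1}$ and $g_*(t)=g(\Gamma^TB_0t)$. Then $\|\Gamma_*-B_0\|_F\le\delta_0$, $g_*\in\mathcal G$ and $g(Z)=g_*(\Gamma_*^TX)$.

*One step.* Suppose that $B_0^TB=I$, and that $\Delta=\Gamma_*-B$ has $\delta=\|\Delta\|_F\le2\delta_0$. Put $T=B^TX$. On $N$ fresh observations, fit $\hat g\in\mathcal G$ by least squares of $f(Y)$ on $T$, using those with $T\in\Omega$. On $N$ further observations, compute
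$$B^+=B+\lambda(I-P_{B_0})E_N\big[1_\Omega(T)X\{f(Y)-\hat g(T)\}^T\nabla\hat g(T)\big],$$
where $\nabla$ denotes the Jacobian and $\lambda>0$ is a step size.

Let $\|\cdot\|_\Omega$ be the $L^2$ norm on the event $\{T\in\Omega\}$. Let $\bar g(T)$ be the projection of $g(Z)$ onto $\mathcal G$ in this norm, and put
$$e=g(Z)-\bar g(T),\qquad\ell=\nabla g_*(T)\Delta^TX,\qquad\zeta=\|\hat g(T)-\bar g(T)\|_\Omega.$$
The class $\mathcal G$ is convex and bounded, with uniform entropy $O(t^{-d/s})$. The standard least squares bound therefore gives $E\zeta\le CN^{-s/(2s+d)}$ (Koltchinskii, 2011, Section 5.1).

Taylor's theorem gives $\|g(Z)-g_*(T)-\ell\|_\Omega\le C\delta^2$. The projection satisfies $\langle e,\bar g(T)-g_*(T)\rangle_\Omega\ge0$. Hence
$$\|e\|_\Omega\le C\delta,\qquad\langle e,\ell\rangle_\Omega\ge\|e\|_\Omega^2-C\delta^3.\tag{A.5}$$

We also have $\|e\|_\Omega\ge c\delta$ when $\delta_0$ is small. Otherwise, along a sequence with $\delta_0\to0$, the variable $1_\Omega(T)\ell/\delta$ is within $o_p(1)$ of a function of $T$. Shift $X$ by $(I-P_B)\Delta a/\delta$, which leaves $T$ unchanged. Lemma A.4(i) gives
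$$1_\Omega(T)\nabla g_*(T)\,\delta^{-2}\Delta^T(I-P_B)\Delta a\to0\quad\text{in probability, for every }a.$$
Since $B_0^T\Delta=0$, the matrix $\delta^{-2}\Delta^T(I-P_B)\Delta$ has trace tending to one. Limits of $T$ have positive densities, and limits of $\Gamma^TB_0$ are orthogonal. So a directional derivative of $g$ vanishes on $\Omega$, a contradiction.

By (A.5), the matrix $V=(I-P_{B_0})E\{1_\Omega(T)Xe^T\nabla g_*(T)\}$ satisfies $\|V\|_F\le C\delta$ and $\langle V,\Delta\rangle\ge c\delta^2$. For a small fixed $\lambda$, this gives $\|\Delta-\lambda V\|_F\le(1-c\lambda/2)\delta$.

The actual update direction differs from $V$ by at most $C\zeta+C\delta\|\nabla\hat g-\nabla g_*\|_\infty$, plus a sampling error whose norm has mean at most $C\sqrt{p/N}$. Compactness of $\mathcal G$ in $C^1$ and positivity of the limiting densities show that $\|\nabla\hat g-\nabla g_*\|_\infty\to0$ as $\delta_0+\zeta\to0$.

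Put $\epsilon(N)=\sqrt{p/N}+N^{-s/(2s+d)}$. For small $\delta_0$, we have thus found $\varrho\in(0,1)$ and a variable $\xi\ge\zeta$ with $E\xi\le C\epsilon(N)$ such that
$$\|\Gamma_*-B^+\|_F\le\varrho\delta+\xi\qquad\text{whenever }\xi\le\delta_0 .$$

*Iteration.* Starting from $B_0$, take $J=\lceil\log\epsilon(n)/\log\varrho\rceil$ steps with batch sizes $N_t=\lfloor(1-\varrho)n\varrho^{J-t}/4\rfloor$. Then $\epsilon(N_t)\le C\varrho^{-(J-t)/2}\epsilon(n)$. Set $\xi_t=0$ once the error has exceeded $2\delta_0$. We obtain
$$E\sum_t\xi_t\le C\sqrt{\epsilon(n)},\qquad E\sum_t\varrho^{J-t}\xi_t\le C\epsilon(n).$$
By Markov's inequality, when $n/p$ exceeds a large constant, with probability at least $1-\tau/2$ the first sum is at most $\delta_0$ and the second is at most $C\epsilon(n)$. The error then never exceeds $2\delta_0$, and its final value is at most $\varrho^J\delta_0+C\epsilon(n)\le C\epsilon(n)$. Since $\Gamma_*$ and $\Gamma$ have the same span, the theorem follows. ∎

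### Proof of Theorem 4

Use the coordinates of the mask, with $Z_1$ centered. Let $p=d-d_2+d_2l$. Other values of $p$ are handled by appending independent normal coordinates. For $\vartheta\in\{\pm l^{-1/2}\}^l$, let
$$X=(Z_1,\operatorname{vec}X_2),\qquad X_2=\vartheta Z_2^T+(I-\vartheta\vartheta^T)G,$$
where $G$ is an independent $l\times d_2$ standard normal matrix. Under $P_0$, keep the law of $(Y,Z_1)$ and set $X_2=G$.

In suitable orthonormal coordinates, $X$ consists of $Z$ and an independent standard normal vector. This gives Condition 1, linearity and constant variance. A shift affects only $Z$ and one normal coordinate. Their joint density is fixed and positive, and its translates over the unit ball form a compact subset of $L^1$. The likelihood ratios are therefore uniformly integrable, which gives Condition 2.

(i) Let $h_\alpha$ be the orthonormal Hermite polynomials, and put
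$$c_j=\sum_{|\alpha|=j}E\big[E\{h_\alpha(Z_2)\mid Y,Z_1\}^2\big].$$
By (3), $c_1=\dots=c_k=0$. Mehler's formula states that
$$\sum_\alpha t^{|\alpha|}h_\alpha(z)^2=(1-t^2)^{-d_2/2}e^{t\|z\|^2/(1+t)}.$$
For small $t>0$ the right side is integrable under the law of $Z_2$. Hence $c_j\le C^j$, with $C$ depending on the mask.

For one observation, the degree-$j$ Hermite coefficients of $X_2$ given $(Y,Z_1)$ are those of $Z_2$ mapped by $(I_{d_2}\otimes\vartheta)^{\otimes j}$. For two values $\vartheta,\vartheta'$, their expected inner product is $c_j(\vartheta^T\vartheta')^j$.

Expand $F$ in Hermite polynomials of the $n$ copies of $X_2$, with coefficients depending on the remaining variables. The Cauchy–Schwarz inequality gives
$$\frac{(E_1F-E_0F)^2}{\operatorname{Var}_0F}\le\sum_{b\ge1}\binom nb\sum_{\substack{j_1,\dots,j_b>k\\j_1+\dots+j_b\le D}}c_{j_1}\cdots c_{j_b}\,E(\vartheta^T\vartheta')^{j_1+\dots+j_b},$$
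where $\vartheta$ and $\vartheta'$ are independent and uniform. For $t\le D$ we have $0\le E(\vartheta^T\vartheta')^t\le(D/l)^{t/2}$. The right side is thus at most
$$\exp\Big\{n\sum_{j>k}(C^2D/l)^{j/2}\Big\}-1\to0.$$

(ii) By minimality, $Z_2$ is not independent of $(Y,Z_1)$. So some bounded Lipschitz function $\chi$ has $E\chi(Y,Z_1,Z_2)\ne E\chi(Y,Z_1,G')$, where $G'$ is an independent standard normal vector.

Let $\hat\vartheta$ be a leading unit eigenvector of the block of $P_{\hat\Gamma}$ belonging to the first column of $X_2$. If $\operatorname{dist}(\hat\Gamma,\Gamma)\le\delta$, this block is within $\delta$ of $\vartheta\vartheta^T$, so $\hat\vartheta$ is within $C\delta$ of $\pm\vartheta$.

Average $\chi(Y,Z_1,\pm X_2^T\hat\vartheta)$ over fresh observations. Under $P_0$, both means equal $E\chi(Y,Z_1,G')$. Under $P_\vartheta$, one of them is within $C\delta$ of $E\chi(Y,Z_1,Z_2)$. For small $\delta$, Hoeffding's inequality gives the required test. ∎

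## References

Aaronson, S., Chen, X., Hazan, E., Kale, S., Nayak, A. (2018). Online learning of quantum states. *NeurIPS*.

Arora, S., Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R., Stavropoulos, K. (2024). Smoothed analysis for learning concepts with low intrinsic dimension. arXiv:2407.00966.

Chen, S., Meka, R. (2020). Learning polynomials in few relevant dimensions. *COLT*.

Cook, R.D., Weisberg, S. (1991). Discussion of Li (1991). *J. Amer. Statist. Assoc.* 86.

Damian, A., Lee, J.D., Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Diaconis, P., Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

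Diakonikolas, I., Hopkins, S.B., Pensia, A., Tiegel, S. (2024). SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

Diakonikolas, I., Iakovidis, G., Kane, D.M., Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv preprint.

Diakonikolas, I., Kane, D.M., Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D.M., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Ma, M., Ren, L., Tzamos, C. (2025). Learning intersections of two margin halfspaces under factorizable distributions. arXiv:2511.09832.

Frieze, A., Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

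Hall, P., Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21.

Hopkins, S.B., Shi, J., Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.

Hua, D., Song, A., Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv preprint.

Koltchinskii, V. (2011). *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer.

Kunisky, D., Wein, A.S., Bandeira, A.S. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

Latourelle-Vigeant, H., Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Li, B., Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* 37.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

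Liu, J., Zhang, Y., Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Ma, Y., Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.

Robinson, R.M. (1973). Some definite polynomials which are not sums of squares of real polynomials. In *Selected Questions of Algebra and Logic*. Nauka.

Song, M.J., Zadik, I., Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Tropp, J.A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv preprint.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

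Xia, Y., Tong, H., Li, W.K., Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64.
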